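\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\F}{{\bf F}}
\newcommand{\C}{{\bf C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Half-Elias and Half-MRRW Bounds for Linear Insertion-Deletion Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, over any fixed finite field, the asymptotic rate of linear codes with relative insdel distance $\delta$ is at most one half of the Elias bound and one half of the first MRRW bound for relative Hamming distance $\delta$. For binary codes the second MRRW bound is halved too. Our general theorem improves the half-Plotkin bound for every $q$ and every $0<\delta<1-1/q$. For finite lengths we strengthen the information free subset bound of H. Chen, and show that a linear $[n,k]_q$ code correcting $t\geq1$ insdel errors yields a linear $[n-k,k]_q$ code of Hamming distance at least $t$. It follows that the largest possible dimension is $\frac n2-\Theta(t\log_q\frac nt)$ when $3\leq t\leq n/q$. These upper bounds hold for every coordinate ordering.
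\end{abstract}

\section{Introduction}

An insertion or a deletion moves all later symbols of a word, which makes these errors harder to analyse than substitutions. Codes correcting them have been studied since Levenshtein \cite{L65}. For such codes linearity is expensive: a linear code correcting one deletion has rate at most $\frac12$, see \cite{AGFC}. We show that the same factor $\frac12$ appears in the classical asymptotic bounds of coding theory.

Let $wt({\bf x})$ be the Hamming weight of ${\bf x}\in\F_q^n$. The insdel distance of ${\bf a},{\bf b}\in\F_q^n$ is $2(n-l)$, where $l$ is the largest length of a common subsequence. Its minimum over pairs of distinct codewords is denoted by $d_{insdel}$, and a code corrects $t$ insdel errors if and only if $d_{insdel}\geq 2t+2$. Let $K_q(n,t)$ be the largest dimension of a linear code in $\F_q^n$ correcting $t$ insdel errors. Let $R_q(\delta)$ be the upper limit, as $n\to\infty$, of the largest rate of a linear code in $\F_q^n$ with $d_{insdel}\geq2\delta n$. Logarithms and entropies are to the base $q$. We write $\theta=1-\frac1q$ and $H_q(x)=x\log(q-1)-x\log x-(1-x)\log(1-x)$.

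A set of $h$ positions is information free for a linear code if the projection of the code to these positions is all of $\F_q^h$. The main theorem of Chen \cite[Theorem 2.1]{Chen} is the following. If $\{i_1<\cdots<i_h\}$ is information free and some nonzero codeword has $n-h-s$ zeros outside $[i_1,i_h]$, then
\begin{equation}\label{chen}
d_{insdel}\leq2(s+1).
\end{equation}
The half-Singleton bound $d_{insdel}\leq\max\{2(n-2k+2),2\}$ is due to Cheng, Guruswami, Haeupler and Li \cite{CGHL}, see also \cite{Chen}. It is attained over large fields \cite{CST}. Ji, Zheng, Chen and Wang \cite{JZCW} replaced $n-2k+2$ by $n-2k+1$ for codes without the all-one word. Recent work determines the maximal lengths of binary codes attaining these two bounds \cite{QZSL}, extends the half-Singleton bound to list decoding \cite{VHT}, and bounds the insdel distances of projective codes over large fields \cite{LTZ}.

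Over a fixed field it was proved in \cite{CGHL} that
\begin{equation}\label{known}
\frac{1-\delta}2-\frac{H_2(\delta)}{\log_2q}\ \leq\ R_q(\delta)\ \leq\ \frac12\Big(1-\frac\delta\theta\Big).
\end{equation}
The right side is the half-Plotkin bound. To our knowledge it is the best published asymptotic bound that uses linearity and applies to all linear codes. There are also bounds for unrestricted insdel codes \cite{Yasunaga,Yang}, but these necessarily tend to $1$ as $\delta\to0$. For small $\delta$, the bounds (\ref{known}) place $\frac12-R_q(\delta)$ between the orders $\delta$ and $\delta\log\frac1\delta$. This logarithmic gap was pointed out in \cite{CGHL}.

We prove two main results. Theorem 2.1 replaces the number $s$ in (\ref{chen}) by the Hamming weight of a linear image of the codeword, which never exceeds $s$. As a consequence, a linear $[n,k]_q$ code correcting $t\geq1$ insdel errors yields a linear $[n-k,k]_q$ code of Hamming distance at least $t$, to which any Hamming-metric bound can be applied. In particular
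$$K_q(n,t)=\frac n2-\Theta\Big(t\log\frac nt\Big),\qquad 3\leq t\leq\frac nq,$$
with absolute constants.

Theorem 2.2 is asymptotic. Alrabiah and Guruswami \cite{AG} recently derived the Plotkin bound, the Elias bound and the two MRRW bounds \cite{MRRW} from a single criterion on classical-quantum channels, and used it to improve the binary MRRW bounds. We prove that every bound given by this criterion holds for linear insdel codes with an extra factor $\frac12$. For every $q$ and $0<\delta<\theta$ this gives
\begin{equation}\label{half}
R_q(\delta)\leq\frac12\min\Big\{1-H_q\big(\theta-\sqrt{\theta(\theta-\delta)}\big),\ H_q\Big(\tfrac1q\big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\big)^2\Big)\Big\}.
\end{equation}
Theorem 2.2 also shows that the half-Plotkin bound is not tight at any point of this interval, and it closes the logarithmic gap: $R_q(\delta)=\frac12-\Theta(\delta\log\frac1\delta)$ for fixed $q$ and $\delta\to0$.

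Both proofs start from the idea, used in \cite{AGFC,CGHL,Chen}, of comparing one codeword with a shift of another. The differences $(a_i-b_{i+1})_i$ form a code of dimension about $2k$, and they have large weight when ${\bf a}\neq{\bf b}$. They may have very small weight when ${\bf a}={\bf b}$, as repetition codes show. Theorem 2.1 removes these degenerate words at the cost of $k$ dimensions and $k$ positions. To obtain the exact factor $\frac12$ we keep them, and replace the single shift by an alignment built from shifts at many scales. Its construction in Lemma 2.2 is the main new step.

\section{Main results}

For an interval $W\subset[1,n]$, let ${\bf x}_{W^c}$ be the restriction of ${\bf x}$ to the positions outside $W$.

\medskip
{\bf Theorem 2.1.} {\em Let $\C$ be a linear $[n,k]_q$ code and let $W=[u,v]$ be an interval containing an information free subset of cardinality $h\geq1$. There is a linear map $\Psi:\C\to\F_q^{|W|-h}$ such that every nonzero ${\bf x}\in\C$ satisfies
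$$d_{insdel}\leq2\big(wt(\Psi({\bf x}))+wt({\bf x}_{W^c})+1\big).$$
If no codeword restricts to the all-one word on $W$, then $|W|-h$ can be replaced by $|W|-h-1$.}

\begin{proof}
For ${\bf b}\in\C$ put $\partial{\bf b}=(b_{i+1}-b_i)_{u\leq i<v}$. The projection of $\C$ to $W$ has dimension at least $h$, and $\partial$ annihilates only its constant words. So $\partial\C$ has an information free set $K\subset[u,v-1]$ of cardinality $h-1$. Under the additional assumption we can take $|K|=h$. Hence there is a linear map $T:\C\to\C$ with $(\partial T{\bf x})_i=x_i$ for all ${\bf x}\in\C$ and $i\in K$. Define
$$\Psi({\bf x})=\big(x_i-(\partial T{\bf x})_i\big)_{i\in[u,v-1]\setminus K}.$$
Given ${\bf x}\neq{\bf 0}$, consider the distinct codewords ${\bf b}=T{\bf x}$ and ${\bf a}={\bf b}+{\bf x}$. Delete $a_v$ from ${\bf a}$ and $b_u$ from ${\bf b}$. The difference of the resulting words has the entries $x_i$ for $i\notin W$, and $a_i-b_{i+1}=x_i-(\partial T{\bf x})_i$ for $u\leq i<v$. So ${\bf a}$ and ${\bf b}$ have a common subsequence of length $n-1-wt(\Psi({\bf x}))-wt({\bf x}_{W^c})$.
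\end{proof}

Solving for ${\bf b}$ on an information free set is Chen's device, and weights of such difference words were used in \cite{QZSL} for binary $[2k+2,k]$ codes. To recover (\ref{chen}), take $W=[i_1,i_h]$. Then $wt({\bf x}_{W^c})\leq h+s-|W|$, and the trivial estimate $wt(\Psi({\bf x}))\leq|W|-h$ suffices. Since $\Psi$ is linear, we can do better by choosing ${\bf x}$.

\medskip
{\bf Corollary 2.1.} {\em If a linear $[n,k]_q$ code with $k\geq1$ corrects $t\geq1$ insdel errors, then there is a linear $[n-k,k]_q$ code of Hamming distance at least $t$. In particular
$$n\geq k+\sum_{i=0}^{k-1}\Big\lceil\frac t{q^i}\Big\rceil\qquad\text{and}\qquad q^{n-2k}\geq\sum_{i=0}^{\lfloor(t-1)/2\rfloor}\binom{n-k}i(q-1)^i.$$
If the all-one word is not a codeword, then $n$ can be replaced by $n-1$ in these conclusions.}

\begin{proof}
Take $W=[1,n]$ and $h=k$ in Theorem 2.1. Then $wt(\Psi({\bf x}))\geq t$ for all ${\bf x}\neq{\bf 0}$, so $\Psi$ is injective and its image is the required code. The inequalities are the Griesmer bound and the sphere-packing bound for this image.
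\end{proof}

The Singleton bound for the same image gives the half-Singleton bound and its strict form in \cite{JZCW}. The asymptotic Plotkin bound for it gives the half-Plotkin bound.

We now turn to the asymptotic theorem. A state is a positive semidefinite matrix $\rho$ of trace one, and its entropy is $S(\rho)=-\Tr\rho\log\rho$. A {\em symmetric channel} over $\F_q$ consists of a state $\rho$ and a unitary representation $y\mapsto U_y$ of $(\F_q,+)$ on the same finite-dimensional space. On input $y$ it outputs $\rho_y=U_y\rho U_y^*$. Put $\bar\rho=\frac1q\sum_y\rho_y$ and $Q(A,\sigma)=\Tr(A\sigma^{-1/2}A\sigma^{-1/2})$, with inverses taken on the support. The two parameters of the channel are
$$\chi=S(\bar\rho)-S(\rho),\qquad p=1-\frac1qQ(\rho,\bar\rho).$$
These are its Holevo information and the error probability of its pretty good measurement. If all $\rho_y$ are diagonal, the channel is an ordinary one, $\chi$ is its capacity, and $p$ is the probability that a sample from the posterior distribution differs from the uniform input. The criterion of \cite[Theorem 1]{AG} says that binary codes of relative Hamming distance $\delta>p$ have rate at most $\chi+o(1)$.

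\medskip
{\bf Theorem 2.2.} {\em Let $0<\delta<1$. For every symmetric channel over $\F_q$ with $p\leq\delta$ we have
$$R_q(\delta)\leq\frac\chi2.$$}

The proof uses two lemmas and the following standard facts. Entropy is strongly subadditive \cite{LR}. The logarithm is operator monotone. For $A\geq0$ and $\sigma>0$, the number $Q(A,\sigma)$ does not increase when the same partial trace is applied to $A$ and $\sigma$; this is the case of order two in \cite{FL}.

For ${\bf w}\in\F_q^N$ and a subspace $D\subset\F_q^N$ put
$$\rho_{\bf w}=\rho_{w_1}\otimes\cdots\otimes\rho_{w_N},\qquad\rho_D=\frac1{|D|}\sum_{{\bf w}\in D}\rho_{\bf w},\qquad\chi(D)=S(\rho_D)-NS(\rho).$$
The marginal of $\rho_D$ on each factor is $\bar\rho$ or $\rho$, so subadditivity gives $\chi(D)\leq N\chi$. The first lemma is a version of the criterion of \cite{AG} for nested codes. The first paragraph of its proof is their argument. The rest combines a variance bound of Efron--Stein type with a strong converse argument as in \cite{Winter}.

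\medskip
{\bf Lemma 2.1.} {\em Fix a symmetric channel with $\rho$ invertible, and fix $\delta'>p$. There is a constant $c_0$ with the following property. If $D_0\subset D\subset\F_q^N$ are subspaces and every word of $D\setminus D_0$ has weight at least $\delta'N$, then
$$\chi(D)-\chi(D_0)\geq\dim D-\dim D_0-c_0\sqrt N.$$}

\begin{proof}
The operators $E_{\bf z}=|D|^{-1}\rho_D^{-1/2}\rho_{\bf z}\rho_D^{-1/2}$, ${\bf z}\in D$, are positive and sum to the identity $I$. Choose $({\bf w},{\bf z})\in D\times D$ with probability $|D|^{-1}\Tr(\rho_{\bf w}E_{\bf z})$. Suppose the $i$-th coordinate is not identically zero on $D$, and let $A_y=|D|^{-1}\sum_{{\bf w}\in D,\,w_i=y}\rho_{\bf w}$. Tracing out all factors except the $i$-th gives
$$\Pr[w_i=z_i]=\sum_yQ(A_y,\rho_D)\geq\sum_yQ(\rho_y/q,\bar\rho)=1-p.$$
On the other coordinates $w_i=z_i$ always. So ${\bf w}-{\bf z}$ has expected weight at most $pN$, and it lies in $D_0$ with probability at least $\eta=1-p/\delta'>0$. For a coset $x\in D/D_0$, let $E_x$ be the sum of the $E_{\bf z}$ over $x$, and let $\sigma_x$ be the average of the $\rho_{\bf w}$ over $x$. We have shown that
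\begin{equation}\label{success}
\frac1{|D/D_0|}\sum_x\Tr(\sigma_xE_x)\geq\eta.
\end{equation}

Next we show that the spectrum of $\rho_D$ is concentrated. Choose $0<\mu<1$ with $\rho\geq\mu I$, and put $\Lambda=\log\frac1\mu$ and $G=-\log\rho_D$. Let $\rho_D^{(i)}$ be obtained from $\rho_D$ by replacing the $i$-th factor of each summand by $I$. Then $\mu\rho_D^{(i)}\leq\rho_D\leq\rho_D^{(i)}$. Hence $G$ is within operator norm $\Lambda$ of $-\log\rho_D^{(i)}$, which acts as the identity on the $i$-th factor.

Equip the operators with the inner product $\Tr(\rho^{\otimes N}A^*B)$ and its norm $\|\cdot\|_2$. This inner product is the tensor product of $N$ inner products. So the orthogonal projections $P_i$ onto the operators acting as the identity on the $i$-th factor commute, and their product maps $G$ to $\Tr(\rho^{\otimes N}G)I$. Since $1-\prod_iP_i\leq\sum_i(1-P_i)$, we get
$$\|G-\Tr(\rho^{\otimes N}G)I\|_2^2\leq\sum_i\|G-P_iG\|_2^2\leq N\Lambda^2.$$
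The operator $G$ commutes with $U_{w_1}\otimes\cdots\otimes U_{w_N}$ for all ${\bf w}\in D$, so it has the same moments in the states $\rho^{\otimes N}$ and $\rho_D$. Thus $\Tr\rho_D(G-S(\rho_D)I)^2\leq N\Lambda^2$. Put $\xi=\eta/8$ and $\lambda=\Lambda\sqrt{N/\xi}$. By Chebyshev's inequality, the eigenvalues of $\rho_D$ outside $[q^{-S(\rho_D)-\lambda},q^{-S(\rho_D)+\lambda}]$ have sum at most $\xi$. The same argument applies to $D_0$.

Let $\Pi$ be the spectral projection of $\rho_D$ for the eigenvalues at least $q^{-S(\rho_D)-\lambda}$, and let $\Pi'=I-\Pi$. Then $\Tr\Pi\leq q^{S(\rho_D)+\lambda}$ and $\Tr(\rho_D\Pi')\leq\xi$. Each $\sigma_x$ is unitarily conjugate to $\rho_{D_0}$, so
$$\sigma_x\leq q^{-S(\rho_{D_0})+\lambda}I+\sigma'_x\qquad\text{with }\sigma'_x\geq0,\ \Tr\sigma'_x\leq\xi.$$
From $(\Pi-\Pi')E_x(\Pi-\Pi')\geq0$ and $E_x\leq I$ we get $E_x\leq2\Pi E_x\Pi+2\Pi'$. Substitute these inequalities in (\ref{success}). Since the $E_x$ sum to $I$ and the $\sigma_x$ average to $\rho_D$, we obtain
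$$\eta\leq\frac2{|D/D_0|}\,q^{S(\rho_D)-S(\rho_{D_0})+2\lambda}+4\xi.$$
Therefore $\dim D-\dim D_0\leq\chi(D)-\chi(D_0)+2\lambda+\log\frac4\eta$.
\end{proof}

The second lemma says that, for a suitable alignment, noisy differences of symbols carry almost as much information as the noisy symbols themselves. Fix a symmetric channel and a finite-dimensional space $V$ over $\F_q$, and let ${\bf b}$ be uniform in $V$. A linear form $g$ on $V$ has a {\em noisy observation} $\langle g\rangle$, the state $\rho_{g({\bf b})}$. It also has an {\em exact observation} $[g]$, the projection onto the basis vector of $\mathbb C^q$ indexed by $g({\bf b})$. For a finite list $A$ of observations let $\rho_A({\bf b})$ be the tensor product of their states, and put
$$f(A)=S\big(\mathbb E\,\rho_A({\bf b})\big)-\mathbb E\,S\big(\rho_A({\bf b})\big),\qquad f(A\mid Z)=f(A,Z)-f(Z).$$
Commas denote concatenation of lists, and the order within a list is irrelevant. The chain rule $f(A,A'\mid Z)=f(A\mid Z)+f(A'\mid Z,A)$ holds by definition. We need only two further properties.

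\begin{itemize}
\item[(F1)] $0\leq f(A\mid Z,Z')\leq f(A\mid Z)\leq|A|$.
\item[(F2)] If a list contains $[g']$, then replacing a member $\langle g\rangle$ by $\langle g\pm g'\rangle$ does not change $f$. A member $\langle0\rangle$ can always be dropped.
\end{itemize}

Property (F1) follows from strong subadditivity, because $f(A)$ is the mutual information of ${\bf b}$ and the outputs, these form a product state for each ${\bf b}$, and one observation has information at most $\log q=1$. For (F2), apply $U_{\pm y}$ to the factor of $\langle g\rangle$, controlled by the value $y$ in the factor of $[g']$. This is a unitary that does not depend on ${\bf b}$. In particular $\langle g\rangle$ is redundant in the presence of $[g]$, and $\langle g-g'\rangle$ is redundant in the presence of $[g]$ and $[g']$.

An {\em alignment} is a set $M=\{(i_1,j_1),\ldots,(i_r,j_r)\}$ with $i_1<\cdots<i_r$ and $j_1<\cdots<j_r$. Given linear forms $g_i$ and $g'_i$, let $Y_B$ be the list of the $\langle g_i\rangle$, $i\in B$, and let $\Delta_M$ be the list of the $\langle g_i-g'_j\rangle$, $(i,j)\in M$.

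\medskip
{\bf Lemma 2.2.} {\em For every $\eps>0$ there is $n_0$ with the following property. For $n\geq n_0$, any $V$, and any linear forms $g_1,\ldots,g_n,g'_1,\ldots,g'_n$ on $V$, there is an alignment $M\subset[1,n]^2$ with
$$|M|\geq(1-\eps)n\qquad\text{and}\qquad f(\Delta_M)\geq f(Y_{[1,n]})-\eps n.$$}

\begin{proof}
For $0\leq c\leq1$ let $P(c,\eps,L)$ be the following statement. For any $V$, any forms $g_i,g'_i$, $1\leq i\leq L$, and any list $Z$, there is an alignment $M\subset[1,L]^2$ with
$$|M|\geq(1-\eps)L\qquad\text{and}\qquad f(\Delta_M\mid Z)\geq c\,f(Y_{[1,L]}\mid Z)-\eps L.$$
Call $c$ attainable if for every $\eps>0$ the statement $P(c,\eps,L)$ holds for some $L\geq1$. Clearly $0$ is attainable. We shall prove that if $c$ is attainable, then so is $\frac1{2-c}$.

{\em Step 1: concatenation.} We show that $P(c,\eps,L)$ implies $P(c,\eps,sL)$ for every integer $s\geq1$, with an alignment contained in $\bigcup_jJ_j\times J_j$, where $J_1,\ldots,J_s$ are the consecutive intervals of length $L$. Choose $M_j\subset J_j\times J_j$ for $j=1,\ldots,s$ in turn, applying $P(c,\eps,L)$ with the list
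$$Z^{(j)}=(Z,\Delta_{M_1},\ldots,\Delta_{M_{j-1}},Y_{J_{j+1}},\ldots,Y_{J_s}).$$
Their union $M$ has at least $(1-\eps)sL$ elements. Telescoping, followed by (F1) and the chain rule, gives
\begin{align*}
f(Y_{[1,sL]}\mid Z)-f(\Delta_M\mid Z)&=\sum_j\big(f(Y_{J_j}\mid Z^{(j)})-f(\Delta_{M_j}\mid Z^{(j)})\big)\\
&\leq(1-c)\sum_jf(Y_{J_j}\mid Z,Y_{J_{j+1}},\ldots,Y_{J_s})+\eps sL\\
&=(1-c)f(Y_{[1,sL]}\mid Z)+\eps sL.
\end{align*}

In Steps 2--4 we fix an integer $m\geq4$ and assume $P(c,1/m,L)$. We choose $T$ with $(1-m^{-2m})^T\leq1/m$, put $N=Lm^{2mT}$, and prove $P(\frac1{2-c},4/m,N)$. Let the forms $g_i,g'_i$, $1\leq i\leq N$, and the list $Z$ be given.

{\em Step 2: regular blocks.} For $0\leq\ell\leq2mT$, divide $[1,N]$ into consecutive intervals of length $Lm^\ell$, called blocks of level $\ell$. A block $B$ of positive level consists of $m$ blocks $B_1,\ldots,B_m$ of the next lower level, listed from left to right. Let $X_B$ be the list of all $[g_i]$ and $[g'_i]$ with $i\in B$. For a list $Z_0$, call $B$ {\em regular for $Z_0$} if
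\begin{equation}\label{regular}
\sum_{j=1}^mf(X_{B_j}\mid Z_0)\leq f(X_B\mid Z_0)+\frac{|B|}m.
\end{equation}
The density $f(X_B\mid Z_0)/|B|$ lies in $[0,2]$. If $B$ is not regular, the density of some $B_j$ exceeds that of $B$ by more than $1/m$. This cannot happen $2m$ times in succession. Hence, for any $Z_0$, every block of level $\ell\geq2m$ contains a regular block of level greater than $\ell-2m$. This is the usual density increment of regularity lemmas for words, compare \cite{APP}.

{\em Step 3: one alignment for two lists.} Let $B$ be regular for $Z_0$, and let $Z_1$ be a list containing $Z_0$. We find an alignment $M_B\subset B\times B$ with $|M_B|\geq(1-2/m)|B|$ and
\begin{align}
f(\Delta_{M_B}\mid Z_1)&\geq c\,f(Y_B\mid Z_1)-2|B|/m,\label{weak}\\
f(\Delta_{M_B}\mid Z_0)&\geq f(Y_B\mid Z_1)-3|B|/m.\label{strong}
\end{align}
Apply Step 1, with the list $Z_1$, to the forms $g_i$ and $g'_{i+|B|/m}$, $i\in B\setminus B_m$. In the original indices this gives an alignment
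$$M_B\subset\bigcup_{j<m}B_j\times B_{j+1}$$
of size at least $(1-1/m)^2|B|$. It satisfies (\ref{weak}), since omitting $Y_{B_m}$ loses at most $|B|/m$.

To prove (\ref{strong}), let $\Delta_j$ be the part of $\Delta_{M_B}$ with first index in $B_j$, and let $Y'_j$ be the list of the $\langle g_i\rangle$ for these first indices. Both lists are empty for $j=m$. Write $X_j=X_{B_j}$, and let $\Delta_{>j}$ and $X_{>j}$ collect the lists with index greater than $j$. In the presence of $X_{>j}$, property (F2) allows us to drop $\Delta_{>j}$ and to replace $\Delta_j$ by $Y'_j$. So by (F1),
$$f(\Delta_j\mid Z_0,\Delta_{>j})\geq f(\Delta_j\mid Z_0,\Delta_{>j},X_{>j})=f(Y'_j\mid Z_0,X_{>j}).$$
Also by (F2), $f(X_j\mid Z')=f(Y'_j\mid Z')+f(X_j\mid Z',Y'_j)$ for every list $Z'$. Subtracting the cases $Z'=Z_0$ and $Z'=(Z_0,X_{>j})$ and using (F1), we get
$$f(Y'_j\mid Z_0)-f(Y'_j\mid Z_0,X_{>j})\leq f(X_j\mid Z_0)-f(X_j\mid Z_0,X_{>j}).$$
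By the chain rule and (\ref{regular}), the right sides sum to at most $|B|/m$. At most $2|B|/m$ positions of $B$ are not first indices of $M_B$. Hence
$$f(\Delta_{M_B}\mid Z_0)=\sum_jf(\Delta_j\mid Z_0,\Delta_{>j})\geq\sum_jf(Y'_j\mid Z_0)-\frac{|B|}m\geq f(Y_B\mid Z_0)-\frac{3|B|}m.$$
Now (\ref{strong}) follows from $f(Y_B\mid Z_0)\geq f(Y_B\mid Z_1)$.

{\em Step 4: assembling the blocks.} We maintain an alignment $M$ and a set $F$ of unused positions, starting from $M=\emptyset$ and $F=[1,N]$. There are $T$ rounds. At the start of round $s$, the set $F$ is a union of blocks of level $2m(T-s+1)$, which we visit one at a time. Inside the visited block, Step 2 gives a block $B$ of level greater than $2m(T-s)$ that is regular for the current list $Z_0=(Z,\Delta_M)$. We apply Step 3 with $Z_1=(Z_0,Y_{F\setminus B})$, add $M_B$ to $M$, and remove $B$ from $F$.

The chosen blocks are disjoint intervals, so $M$ remains an alignment. After round $s$ the set $F$ is a union of blocks of level $2m(T-s)$, and it has lost at least a fraction $m^{-2m}$ of its elements. Thus at the end $|F|\leq N/m$ and $|M|\geq(1-3/m)N$.

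Put $\tau=\frac1{2-c}\leq1$ and consider the potential
$$\Phi=(1-\tau)f(\Delta_M\mid Z)+\tau f(\Delta_M,Y_F\mid Z).$$
By (\ref{weak}) and (\ref{strong}), treating a block $B$ changes $\Phi$ by
\begin{align*}
&(1-\tau)f(\Delta_{M_B}\mid Z_0)+\tau\big(f(\Delta_{M_B}\mid Z_1)-f(Y_B\mid Z_1)\big)\\
&\qquad\geq(1-2\tau+c\tau)f(Y_B\mid Z_1)-\frac{3|B|}m=-\frac{3|B|}m.
\end{align*}
Initially $\Phi=\tau f(Y_{[1,N]}\mid Z)$, and at the end $\Phi\leq f(\Delta_M\mid Z)+N/m$. So $f(\Delta_M\mid Z)\geq\tau f(Y_{[1,N]}\mid Z)-4N/m$, which proves $P(\tau,4/m,N)$.

Since $m$ is arbitrary, $\frac1{2-c}$ is attainable whenever $c$ is. By induction $\frac r{r+1}$ is attainable for all integers $r\geq0$. By (F1), $P(c,\eps,L)$ implies $P(1,\eps+1-c,L)$, so $1$ is attainable. Finally choose $L$ with $P(1,\eps/2,L)$. For $n\geq2L/\eps$, apply Step 1 with $Z$ empty to the first $L\lfloor n/L\rfloor$ positions. The remaining positions cost at most $\eps n/2$ in each inequality.
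\end{proof}

\begin{proof}[Proof of Theorem 2.2]
Two symmetric channels with states $\rho'$ and $\rho''$ can be {\em mixed} by taking the state $\alpha\rho'\oplus(1-\alpha)\rho''$ and the direct sum of the representations. Both $p$ and $\chi$ are affine in $\alpha\in[0,1]$. The noiseless channel has $(p,\chi)=(0,1)$, so mixing in a small amount of it makes $p<\delta$. Next restrict to the support of $\bar\rho$, which is invariant under all $U_y$, and move $\rho$ slightly towards the normalized identity. The parameters vary continuously because $\bar\rho$ is now invertible. These changes move $\chi$ as little as we wish. So we may assume that $p<\delta$ and that $\rho$ is invertible.

Fix $0<\eps<\delta-p$ and let $c_0$ be the constant of Lemma 2.1 for $\delta'=\delta-\eps$. Let $\C$ be a linear $[n,k]_q$ code with $d_{insdel}\geq2\delta n$ and $n\geq n_0$. Apply Lemma 2.2 with $V=\C$ and $g_i({\bf b})=g'_i({\bf b})=b_i$. For the resulting alignment $M$ define the linear map
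$$\Gamma:\C\times\C\to\F_q^{|M|},\qquad\Gamma({\bf a},{\bf b})=(a_i-b_j)_{(i,j)\in M}.$$
Let $D$ be its image and let $D_0=\{\Gamma({\bf b},{\bf b}):{\bf b}\in\C\}$. Then $\chi(D_0)=f(\Delta_M)$ and $\chi(\C)=f(Y_{[1,n]})$. The Hamming distance of $\C$ is at least $d_{insdel}/2\geq\delta n$. So Lemma 2.2, and Lemma 2.1 for the pair $\{{\bf 0}\}\subset\C$, give
$$\chi(D_0)\geq\chi(\C)-\eps n\geq k-\eps n-c_0\sqrt n.$$

The zeros of $\Gamma({\bf a},{\bf b})$ define a common subsequence of ${\bf a}$ and ${\bf b}$. Hence for ${\bf a}\neq{\bf b}$,
$$wt(\Gamma({\bf a},{\bf b}))\geq|M|-(1-\delta)n\geq\delta'n\geq\delta'|M|.$$
In particular the kernel of $\Gamma$ lies in the diagonal of $\C\times\C$, and so $\dim D-\dim D_0=k$. Lemma 2.1 for the pair $D_0\subset D$ now gives
$$n\chi\geq\chi(D)\geq\chi(D_0)+k-c_0\sqrt n\geq2k-\eps n-2c_0\sqrt n.$$
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

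\section{Discussion on coordinate orderings}

Corollary 2.1 and Theorem 2.2 hold in every ordering. For particular orderings, Theorem 2.1 can be applied to two intervals at once, and this gains another factor two.

\medskip
{\bf Theorem 3.1.} {\em Let $\C$ be a linear $[n,k]_q$ code correcting $t\geq1$ insdel errors. Suppose that, for some $w$, each of $W_1=[1,w]$ and $W_2=[w+1,n]$ contains the support of a nonzero codeword. Then
$$t\leq\frac{n-2k}2+1.$$
For all $k\geq2$ and $t\geq1$, equality holds for some such code over every sufficiently large field.}

\begin{proof}
Let $\kappa_i\geq1$ be the dimension of the subcode supported in $W_i$, and let $h_i$ be the dimension of the projection of $\C$ to $W_i$. Then $\kappa_1+h_2=\kappa_2+h_1=k$. By Theorem 2.1 the $i$-th subcode maps injectively to a code of length $|W_i|-h_i$ and Hamming distance at least $t$. The Singleton bound gives $t-1\leq|W_i|-h_i-\kappa_i$. Adding the two inequalities proves the bound.

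For equality write $k=k_1+k_2$ with $k_i\geq1$. Over large fields there are $[n_i,k_i]_q$ codes with $n_i=2k_i+t-1$ correcting $t$ insdel errors \cite{CST}. Suppose two words of their direct sum have a common subsequence of length $n_1+n_2-t$. Its first $n_1-t$ symbols lie in the first parts of both words, and its last $n_2-t$ symbols lie in the second parts. So the words are equal, and the direct sum corrects $t$ insdel errors.
\end{proof}

Such arguments need intervals rather than arbitrary supports. Insert a zero between any two consecutive coordinates of the binary $[7,4,3]$ Hamming code. Suppose that deleting $a_v$ and $b_u$, $u\leq v$, from two words of the resulting $[13,4]$ code gives the same word. Then $a_i=b_{i+1}=0$ for $u\leq i<v$, because one of $i$ and $i+1$ is an inserted position. So ${\bf a}-{\bf b}$ is supported in $\{u,v\}$ and must vanish. Hence $d_{insdel}\geq4$, while the fourth generalized Hamming weight is $d_4=7$. The bound $d_{insdel}\leq\max\{2(d_r-2r+2),2\}$ stated in \cite[Corollary 2.4]{Chen} therefore needs an additional hypothesis. We do not use it.

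\section{Rates and dimensions of linear insdel codes}

We now evaluate Theorem 2.2. The channels are the $q$-ary forms of those used in \cite{AG}.

\medskip
{\bf Corollary 4.1.} {\em Let $q$ be a prime power and $0<\delta<\theta$.
\begin{itemize}
\item[1)] The half-Elias and half-MRRW bounds (\ref{half}) hold.
\item[2)] $R_q(\delta)<\frac12(1-\delta/\theta)$.
\item[3)] $R_2(\delta)$ is strictly smaller than one half of the second MRRW bound.
\end{itemize}
Moreover, for fixed $q$ and $\delta\to0$,
$$\Big(\frac14-o(1)\Big)\delta\log\frac1\delta\ \leq\ \frac12-R_q(\delta)\ \leq\ (1+o(1))\,\delta\log\frac1\delta.$$}

\begin{proof}
For $0<\eta<\theta$ define a distribution on $\F_q$ by $\pi_0=1-\eta$ and $\pi_z=\eta/(q-1)$ for $z\neq0$. First let $\rho=\operatorname{diag}(\pi)$ and let $U_y$ translate the basis by $y$. Then $\bar\rho=I/q$, so
$$\chi=1-H_q(\eta),\qquad p=1-\sum_z\pi_z^2=2\eta-\eta^2/\theta.$$
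The choice $\eta=\theta-\sqrt{\theta(\theta-\delta)}$ gives $p=\delta$ and the first bound in (\ref{half}). Since $\eta\geq\delta/2$, it also gives the lower estimate for $\frac12-R_q(\delta)$. The upper estimate follows from (\ref{known}).

Next let $\rho$ be the projection onto the unit vector $(\sqrt{\pi_z})_z$, and let $U_y=\operatorname{diag}(\omega(yz))_z$ for a nontrivial additive character $\omega$. Then $\bar\rho=\operatorname{diag}(\pi)$, so
$$\chi=H_q(\eta),\qquad p=1-\frac1q\Big(\sum_z\sqrt{\pi_z}\Big)^2=\gamma(\eta),\qquad\text{where }\gamma(\eta)=\frac1q\big(\sqrt{(q-1)(1-\eta)}-\sqrt\eta\big)^2.$$
If $\theta=\sin^2\phi_0$ and $\eta=\sin^2\phi$ with $0<\phi<\phi_0<\frac\pi2$, then $\gamma(\eta)=\sin^2(\phi_0-\phi)$. Hence $\gamma$ is an involution of $(0,\theta)$, and $\eta=\gamma(\delta)$ gives the second bound in (\ref{half}).

For 2), the function $H_q$ has infinite slope at $0$. So for small $\eta$ the first channel has $p<\delta$ and $\chi<1-p/\theta$. The one-dimensional channel has $(p,\chi)=(\theta,0)$. The mixture of the two with $p=\delta$ has $\chi<1-\delta/\theta$.

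For 3), the proof of \cite[Theorem 3]{AG} gives, for every $0<\delta<\frac12$, a binary-input channel with outputs $\sigma_0,\sigma_1$ whose pretty good measurement has error at most $\delta$ and whose Holevo information is smaller than the second MRRW bound. The state $\frac12\sigma_0\oplus\frac12\sigma_1$, with $U_1$ exchanging the summands, is a symmetric channel with the same two parameters. Apply Theorem 2.2 to it.
\end{proof}

The following table compares the two upper bounds on $R_2(\delta)$. The last row is rounded up.
$$\begin{array}{c|cccc}
\delta&0.05&0.10&0.20&0.30\\\hline
\text{half-Plotkin bound}&0.450&0.400&0.300&0.200\\
\text{bound (\ref{half})}&0.414&0.351&0.235&0.126
\end{array}$$
Our bounds are positive for all $\delta<\theta$, so they say nothing new about the zero-rate threshold. For unrestricted binary codes this threshold was recently shown to be $\sqrt2-1$ \cite{ZR}, and that result is stronger than (\ref{half}) for $\delta\geq\sqrt2-1$.

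When the number of errors is sublinear, Corollary 2.1 determines the order of the loss in dimension.

\medskip
{\bf Proposition 4.1.} {\em For every prime power $q$ and all integers $n,t$ with $3\leq t\leq n/q$,
$$\frac t8\log\frac nt\ \leq\ \frac n2-K_q(n,t)\ \leq\ 4t\log\frac nt.$$}

\begin{proof}
Let $k=K_q(n,t)$, which is positive because of the repetition code. Put $r=\lfloor(t-1)/2\rfloor$, so that $t/4\leq r\leq t/2$. Corollary 2.1 gives $n-k\geq n/2$ and
$$n-2k\geq\log\binom{n-k}r\geq r\log\frac{n-k}r\geq\frac t4\log\frac nt.$$

The other inequality is the random coding argument of \cite{CGHL}, which we repeat for finite lengths. Put $k'=\lfloor\frac{n-t}2-\log\binom nt\rfloor$. We claim that $K_q(n,t)\geq k'$, and may assume $k'\geq1$. Let $G$ be a uniformly random $k'\times n$ matrix. Fix distinct messages ${\bf u},{\bf v}$ and an alignment of size $n-t$. The equations $({\bf u}G)_i=({\bf v}G)_j$, one for each pair $(i,j)$ of the alignment, are linearly independent in the entries of $G$. This is clear if one message is zero. Otherwise each equation involves the column $\max\{i,j\}$, which occurs in no earlier equation. So they all hold with probability $q^{-(n-t)}$. There are fewer than $q^{2k'}\binom nt^2\leq q^{n-t}$ choices of messages and alignment, which proves the claim. Since $\log\frac nt\geq1$,
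$$\frac n2-K_q(n,t)\leq\frac t2+1+t\log\frac{en}t\leq4t\log\frac nt.$$
\end{proof}

\section{Conclusion and open problems}

We strengthened Chen's bound to a reduction from linear insdel codes to Hamming-metric codes, and proved that the Elias bound, the MRRW bounds and all other bounds from symmetric channels are halved for linear insdel codes. The following questions remain open.

1) Is $R_q(\delta)$ at most one half of the optimal asymptotic rate of codes with relative Hamming distance $\delta$? Theorem 2.2 halves the channel bounds on this unknown rate, but not the rate itself.

2) Does $(\frac12-R_q(\delta))/(\delta\log\frac1\delta)$ converge as $\delta\to0$? By Corollary 4.1 its limit points lie in $[\frac14,1]$.

3) For fixed $q$, the difference $\frac n2-K_q(n,t)$ is bounded for $t=1$ and has order $\log n$ for each fixed $t\geq3$. What is its order for $t=2$?

4) The length $n_0$ in Lemma 2.2 grows very quickly as $\eps\to0$. Does Theorem 2.2 have a finite-length form with an error term $n^{-\Omega(1)}$ in the rate?

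\end{document}
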